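\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Wb}{\mathbb{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\sign}{sign}

\title{Short Proofs of Exact Recovery in\\ Comparison-Based Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of recovering a planted hierarchy when the similarities between objects are hidden and can only be compared with one another. Ghoshdastidar, Perrot and von Luxburg showed that variants of average linkage solve it at a constant signal-to-noise ratio. We give short proofs of their theorems for the same algorithms, with the same dependence on every parameter and with explicit constants. One centring identity replaces the computation of the expected kernels, and the active and passive kernel guarantees become two cases of one proposition. Dependency graphs and equitable colourings are no longer needed. As a by-product, the number of passive comparisons known to suffice for the kernel method on $N$ objects drops from order $N^{7/2}$ to order $N^{5/2}$, up to logarithms.
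\end{abstract}

\section{Introduction}

Linkage algorithms build a hierarchy from pairwise similarity scores. When the data come from human judgements, such scores are often missing, and one only learns that a certain pair of objects is more alike than another pair. A statement of this kind is called a quadruplet comparison.

\citet{GPL} developed linkage algorithms for this setting. Their method 4K--AL runs average linkage on a kernel built from comparisons, in the spirit of \citet{KL}, and their method 4--AL uses comparisons to score pairs of clusters directly. Their main result is that these methods exactly recover the hierarchy in the Gaussian model of \citet{BXKS} at a constant signal-to-noise ratio, where single linkage fails. Other guarantees for comparison data concern different problems. \citet{EK} learn a tree from adaptive triplet queries with independent errors. \citet{PEG} recover a flat partition from far fewer passive comparisons by semidefinite programming, and \citet{MPG} approximate the best tree for a triplet revenue. Outside the ordinal setting, \citet{GMRW} analyse average linkage on inner products under another latent tree model.

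\paragraph{Motivation.}
The only proofs of the theorems of \citet{GPL} that we know are the original ones, and most of their length goes into two tasks. The first is to evaluate the expected kernel. This is done by counting clusters according to their common ancestors with two given objects, carrying multiplicative error factors, and subtracting the formulas for consecutive levels. The computation is made once for active comparisons and again, with a further summation, for passive ones. The second task is to handle the dependence between passive comparisons. This is done, following \citet{JR}, through equitable colourings of dependency graphs, whose existence is the Hajnal--Szemer\'edi theorem. We show that both the computation and the colourings can be avoided.

\paragraph{Contribution 1: One proof for the active and passive kernels.}
Two observations give the simplification. First, the values of the expected kernel are not needed. Linkage succeeds once the entries within each row are correctly ordered, and after centring, the difference of two such entries is a sum of nonnegative terms (Lemma~\ref{lem:centre}). Second, each entry of the passive kernel with sampling probability $p$ is a sum of active kernel entries with landmark probability $q=p^2$. A union bound controls all summands at once, so their mutual dependence plays no role. One statement (Proposition~\ref{prop:kernel}) then gives both kernel theorems, and a short extra step improves the passive sampling rate by a factor of order $N$.

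\paragraph{Contribution 2: Elementary proofs for the other linkages.}
For 4--AL, we split a rectangular array of comparisons into its cyclic diagonals, a form of the device of \citet[Section~5]{H} for two-sample $U$-statistics. For the failure of single linkage, a comparison of two Gaussian maxima replaces the connectivity theory of random graphs. All four theorems of \citet{GPL} are thus covered. From their proofs we keep the conditioning on a reference similarity, the Gaussian density estimates, the union bound and averaging over initial clusters, and the argument for the positive half of Theorem~\ref{th:sl}.

\section{Background}

This section fixes the notation for the algorithms, the model and the two kinds of comparisons. All definitions are those of \citet{GPL}.

\subsection{Agglomerative clustering}

The objects are $1,\ldots,N$. An agglomerative algorithm starts from a partition, into singletons unless stated otherwise. It repeatedly merges two current clusters $G,G'$ with the largest score $W(G,G')$ until one cluster remains. All clusters that appear are nodes of the output tree. Given a symmetric matrix $K$, single linkage (SL), complete linkage (CL) and average linkage (AL) take $W(G,G')$ to be the maximum, the minimum and the mean of $K_{ij}$ over $i\in G$, $j\in G'$.

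\subsection{Planted hierarchical model}

Let $N=2^LN_0$ with $L\geq1$. The set of all objects is the \emph{block} of level $0$, and every block of level $\ell<L$ is split into two equal blocks of level $\ell+1$. The blocks of level $L$ have size $N_0$, and a set is \emph{pure} if it lies in one of them. Let $\ell_{ij}$ be the level of the smallest block containing $i$ and $j$; in particular, $\ell_{ii}=L$.

A \emph{pair} is an unordered pair of distinct objects, written $ij$ or as a single letter. The similarities of different pairs are independent, with
\[
w_e\sim\mathcal N\big(\mu-(L-\ell_e)\delta,\ \sigma^2\big),\qquad \delta,\sigma>0 .
\]
We write $s=\delta/\sigma$ for the signal-to-noise ratio. An algorithm \emph{recovers the hierarchy} if every block is a node of its output tree.

\subsection{Active and passive comparisons}

Comparing the pairs $a$ and $e$ reveals $c(a,e)=\sign(w_a-w_e)$. By convention, $c(e,e)=0$.

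\noindent\textbf{Active comparisons:} The algorithm decides which comparisons to query.

\noindent\textbf{Passive comparisons:} Each comparison of two distinct pairs is observed with probability $p$, independently of the others and of $w$. We write $\cQ$ for the set of observed comparisons and $\xi_{a,e}=\xi_{e,a}$ for the indicator that $a$ is compared with $e$. To keep formulas uniform, we let the $\xi_{e,e}$ be further independent Bernoulli$(p)$ variables. They are always multiplied by zero.

\section{Guarantees for comparison-based hierarchical clustering}

We now state the results, numbering the theorems as in \citet{GPL}. Complete proofs are in the appendix. Throughout, $\eta\in(0,1)$ and $p,q\in(0,1]$.

\subsection{Single linkage (SL) and complete linkage (CL)}

When run on $w$, these two algorithms use only the order of the similarities, so comparisons suffice to implement them.

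\begin{theorem}[Recovery by SL and CL]\label{th:sl}
If $s\geq4\sqrt{\ln(N/\eta)}$, then both SL and CL recover the hierarchy with probability at least $1-\eta$. If $s\leq\frac14\sqrt{\ln N_0}$ and $N_0$ exceeds an absolute constant, then SL fails with probability at least $\frac12$.
\end{theorem}

Thus SL needs $s$ to grow with $N_0$. The next two methods work with constant $s$.

\subsection{Quadruplets kernel average linkage (4K--AL)}

This method runs AL on a kernel $K$ that measures how often two objects behave alike in comparisons.

\paragraph{Active case.}
Draw a uniformly random reference pair $e_0$ and, independently, a set $\cS$ of landmarks that contains each object independently with probability $q$. For $i\neq j$, let
\begin{equation}\label{eq:active}
K_{ij}=\sum_{r\in\cS\setminus\{i,j\}}c(ir,e_0)\,c(jr,e_0).
\end{equation}

\begin{theorem}[Recovery by active 4K--AL]\label{th:active}
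Put $\Delta=\frac{\eta^2}{100}\,s\,e^{-2L^2s^2}$ and suppose that
\begin{equation}\label{eq:q}
q\geq 2^{12}\,\frac{2^{2L}}{N\Delta^4}\ln\frac N\eta .
\end{equation}
With probability at least $1-\eta$, 4K--AL recovers the hierarchy and queries at most $2qN^2$ comparisons. For fixed $L$, $s$ and $\eta$, therefore, $\cO(N\ln N)$ active comparisons suffice.
\end{theorem}

\paragraph{Passive case.}
Here every pair $e$ serves as a reference, and a term is kept when both of its comparisons have been observed:
\begin{equation}\label{eq:passive}
K_{ij}=\sum_{e}\sum_{r\neq i,j}\xi_{ir,e}\,\xi_{jr,e}\;c(ir,e)\,c(jr,e).
\end{equation}

\begin{theorem}[Recovery by passive 4K--AL]\label{th:passive}
Put $\Delta=\frac s2\,e^{-L^2s^2/4}$ and suppose that
\[
p\geq 64\,\frac{2^L}{\Delta^2}\sqrt{\frac1N\ln\frac N\eta}\,.
\]
With probability at least $1-\eta$, 4K--AL recovers the hierarchy and $|\cQ|\leq pN^4$. For fixed $L$, $s$ and $\eta$, therefore, $\cO(N^{7/2}\sqrt{\ln N})$ passive comparisons suffice.
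\end{theorem}

The original statements have an unspecified absolute constant in place of $2^{12}$ and $64$. They also assume $N_0>4\sqrt N/\Delta$ and $q>\frac3N\ln\frac2\eta$ in the active case, and $N_0>8\sqrt N/\Delta$ and $p>\frac2{N^4}\ln\frac2\eta$ in the passive case. We omit these conditions because they follow from the displayed ones and $p,q\leq1$.

The condition on $p$ is exactly \eqref{eq:q} with $q=p^2$, and this is how we prove Theorem~\ref{th:passive}. If one instead applies that proof with $p=1$ and subsamples afterwards, a smaller $p$ is enough.

\begin{corollary}[Fewer passive comparisons]\label{cor:better}
With $\Delta$ as in Theorem~\ref{th:passive}, suppose that
\[
N_0\geq\frac{64}{\Delta^2}\sqrt{N\ln\frac N\eta}
\qquad\text{and}\qquad
p\geq128\,\frac{2^L}{\Delta^2}\sqrt{\frac1{N^3}\ln\frac N\eta}\,.
\]
With probability at least $1-\eta$, 4K--AL recovers the hierarchy and $|\cQ|\leq pN^4$. For fixed $L$, $s$ and $\eta$, therefore, $\cO(N^{5/2}\sqrt{\ln N})$ passive comparisons suffice.
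\end{corollary}

\citet{GPL} asked whether their passive rates can be improved. The corollary shows that they can, with no change of algorithm. It is not used in the proofs of the theorems.

\subsection{Quadruplets-based average linkage (4--AL)}

For sets with $G\cap G'=H\cap H'=\emptyset$, let $\Wb(G,G'\|H,H')$ be the mean of $\xi_{ij,kl}\,c(ij,kl)$ over $(i,j,k,l)\in G\times G'\times H\times H'$. When the current clusters are $G_1,\ldots,G_T$, the 4--AL algorithm uses the score
\[
W(G,G')=\frac1{T(T-1)}\sum_{u\neq v}\Wb(G,G'\|G_u,G_v).
\]

\begin{theorem}[Recovery by 4--AL]\label{th:4al}
Put $\Delta=\frac s2\,e^{-L^2s^2/4}$. Start 4--AL from a partition into pure sets with sizes in $[m,2m]$, where $1\leq m\leq N_0/2$, and suppose that
\[
p\geq\frac{512}{m\Delta^2}\max\Big\{\ln N,\ \frac1m\ln\frac1\eta\Big\}.
\]
With probability at least $1-\eta$, 4--AL recovers the hierarchy and $|\cQ|\leq pN^4$. For fixed $L$, $s$ and $\eta$, the smallest admissible $p$ gives $\cO(N^4\ln N/m)$ passive comparisons.
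\end{theorem}

As in the original theorem, the initial partition may depend on the data in any way.

\section{Conclusion}

The guarantees for 4K--AL rest on a centring identity for hierarchical matrices and on a tail bound for independent sums, applied to one reference pair at a time. The same tail bound, applied to one diagonal at a time, handles 4--AL. We do not know whether the exponent $5/2$ in Corollary~\ref{cor:better} is the best possible for 4K--AL.

\appendix

\section{Proofs of the theoretical results}

An increasing affine map of the similarities changes no comparison. We may therefore assume that
\[
w_e=s\ell_e+Z_e,
\]
where the $Z_e$ are independent standard normal variables. We write $\varphi$ and $\Phi$ for their density and distribution function, and recall that $\Pb(|Z_e|\geq z)\leq2e^{-z^2/2}$ for $z\geq0$.

\subsection{Three lemmas}

The first lemma is the familiar strict separation criterion \citep[see][]{BBV}.

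\begin{lemma}[Linkage]\label{lem:link}
An agglomerative algorithm started from pure clusters recovers the hierarchy if, at every step, $W(G,G')>W(G,G'')$ whenever $G,G',G''$ are distinct current clusters and some block contains $G\cup G'$ and is disjoint from $G''$. In particular, SL, CL and AL run on $K$ recover the hierarchy if
\begin{equation}\label{eq:sep}
K_{ij}>K_{ik}\qquad\text{for all distinct $i,j,k$ with }\ell_{ij}>\ell_{ik}.
\end{equation}
\end{lemma}

\begin{proof}
Each block $A$ is initially a union of current clusters. As long as it is a union of two or more, every cluster in $A$ has a partner in $A$ that beats all partners outside, so no merge crosses the boundary of $A$. Hence $A$ eventually becomes a single cluster. Under \eqref{eq:sep}, we have $K_{ij}>K_{ik}$ for all $(i,j,k)\in G\times G'\times G''$, and taking maxima, minima or means over these triples preserves the inequality.
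\end{proof}

The second lemma replaces the computation of the expected kernels. It subtracts a constant from one factor, as in a standard proof of Chebyshev's sum inequality.

\begin{lemma}[Centring]\label{lem:centre}
Let $f$ be nondecreasing on $\{0,\ldots,L\}$, and let $b_i\in\mathbb R^N$ have coordinates $b_{ir}=f(\ell_{ir})$. If $\ell_{ij}>\ell_{ik}=\ell$, then
\[
\langle b_i,b_j\rangle-\langle b_i,b_k\rangle\geq N_0\big(f(\ell+1)-f(\ell)\big)^2 .
\]
\end{lemma}

\begin{proof}
Since blocks of equal level have equal size, $b_j$ and $b_k$ have the same coordinate sum. The left side therefore equals
\[
\sum_{r=1}^N\big(b_{ir}-f(\ell)\big)\big(b_{jr}-b_{kr}\big).
\]
The smallest block containing $i$ and $k$ has halves $A\ni i,j$ and $B\ni k$. For $r\in B$ the first factor vanishes, and for $r\notin A\cup B$ the second does. For each of the $|A|\geq N_0$ remaining indices, both factors are at least $f(\ell+1)-f(\ell)$.
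\end{proof}

The third lemma is a weak form of Bernstein's inequality.

\begin{lemma}[Tail bound]\label{lem:tail}
Let $Y$ be a sum of at most $n$ independent variables $X$, each with $|X|\leq1$ and $\Eb X^2\leq q$. For $0<t\leq1$,
\[
\Pb\big(|Y-\Eb Y|\geq tqn\big)\leq2\exp(-t^2qn/4).
\]
\end{lemma}

\begin{proof}
For $|\lambda|\leq1$ we have $\Eb e^{\lambda X}\leq1+\lambda\Eb X+\lambda^2q\leq e^{\lambda\Eb X+\lambda^2q}$. Multiply these bounds and apply Markov's inequality with $\lambda=\pm t/2$.
\end{proof}

There are fewer than $N^4/2$ comparisons. Taking $n=N^4/2$ and $t=1$ bounds the number observed in all the passive results:
\begin{equation}\label{eq:count}
\Pb\big(|\cQ|>pN^4\big)\leq2e^{-pN^4/8}\leq\eta/4\qquad\text{if }pN^4\geq24\ln(N/\eta).
\end{equation}

\subsection{Analysis of SL and CL}

\begin{proof}[Proof of Theorem~\ref{th:sl}]
\textbf{Recovery.} Except with probability $N^2e^{-s^2/8}\leq\eta$, every pair has $|Z_e|<s/2$. Then $w$ satisfies \eqref{eq:sep}.

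\textbf{Failure of SL.} Let $A,B$ be sibling blocks of level $L$, and let $(i,k)$ maximize $w_{ik}$ over $A\times B$. This choice is independent of the similarities within $A$. The maximum of $n$ independent standard normal variables, divided by $\sqrt{2\ln n}$, tends to $1$ in probability. Using this classical fact with $n=N_0^2$ and $n=N_0-1$ gives
\[
w_{ik}-\max_{j\in A\setminus\{i\}}w_{ij}=\big(2-\sqrt2+o_{\Pb}(1)\big)\sqrt{\ln N_0}-s,
\]
where the law of the error term depends only on $N_0$. As $2-\sqrt2>\frac14$, the difference is positive with probability tending to $1$. In that case, the first cluster that SL merges with $\{i\}$ contains an object outside $A$, so $A$ is not a node of the output.
\end{proof}

\subsection{Analysis of 4K--AL}

For a fixed nonempty set $\cR$ of reference pairs, consider a symmetric kernel
\begin{equation}\label{eq:general}
K=\sum_{e\in\cR}K^e,\qquad K^e_{ij}=\sum_{r\neq i,j}\zeta^e_{ijr}\,c(ir,e)\,c(jr,e).
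\end{equation}
We assume that, for each fixed $(e,i,j)$, the variables $\zeta^e_{ijr}$ with $r\neq i,j$ are independent Bernoulli$(q)$ variables, independent of $w$. Nothing is assumed about the dependence between different triples $(e,i,j)$. Define
\[
f_x(\ell)=2\Phi(s\ell-x)-1,\qquad g_\ell(x)=f_x(\ell+1)-f_x(\ell)=2\int_{s\ell}^{s(\ell+1)}\varphi(y-x)\,dy .
\]
Thus $f_x(\ell)$ is the mean of $\sign(w_a-x)$ for a pair $a$ of level $\ell$. Given $\Delta$, we call the references \emph{informative} if
\[
\frac1{|\cR|}\sum_{e\in\cR}g_\ell(w_e)\geq\Delta\qquad\text{for }\ell=0,\ldots,L-1.
\]

\begin{proposition}[Kernel margin]\label{prop:kernel}
Let $\Delta\in(0,1]$ and $q$ satisfy \eqref{eq:q}. Outside an event of probability at most $\eta/4$, if the references are informative, then
\[
K_{ij}-K_{ik}\geq\tfrac12\,q|\cR|N_0\Delta^2\qquad\text{for all distinct $i,j,k$ with }\ell_{ij}>\ell_{ik},
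\]
and hence AL run on $K$ recovers the hierarchy.
\end{proposition}

\begin{proof}
Set $\varepsilon=2^{-L}\Delta^2/8$. Condition \eqref{eq:q} reads $\varepsilon^2qN\geq64\ln(N/\eta)$, which also gives $\varepsilon N\geq3$.

Fix $e$ and $i\neq j$, condition on $w_e$, and define vectors by $b^e_{ir}=f_{w_e}(\ell_{ir})$. The terms of $K^e_{ij}$ are now independent, bounded by $1$ in absolute value, and have second moments at most $q$. The $r$th term has mean $q\,b^e_{ir}b^e_{jr}$ unless $e\in\{ir,jr\}$, in which case it is zero. So the conditional mean of $K^e_{ij}$ is $q\langle b^e_i,b^e_j\rangle$ with at most three summands removed, including those for $r=i,j$. The removal changes it by at most $3q\leq\varepsilon qN$. By Lemma~\ref{lem:tail} with $t=\varepsilon$,
\[
\big|K^e_{ij}-q\langle b^e_i,b^e_j\rangle\big|\leq2\varepsilon qN=\tfrac14\,qN_0\Delta^2
\]
except with probability $2(\eta/N)^{16}$. There are fewer than $N^4$ triples $(e,i,j)$, so this holds for all of them except with probability $\eta/4$. On that event, for $\ell_{ij}>\ell_{ik}=\ell$, Lemma~\ref{lem:centre} gives
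\[
K_{ij}-K_{ik}\geq qN_0\sum_{e\in\cR}\Big(g_\ell(w_e)^2-\tfrac12\Delta^2\Big).
\]
If the references are informative, the average of $g_\ell(w_e)^2$ is at least $\Delta^2$ by the Cauchy--Schwarz inequality. This proves the margin, and Lemma~\ref{lem:link} gives recovery.
\end{proof}

Both theorems have $\Delta\leq1$. What remains is to show that the references are informative and to count the comparisons. Each of these steps fails with probability at most $\eta/4$.

\begin{proof}[Proof of Theorem~\ref{th:active}]
Condition on $e_0$. The kernel \eqref{eq:active} has the form \eqref{eq:general} with $\cR=\{e_0\}$ and $\zeta^{e_0}_{ijr}=\mathbb I_{(r\in\cS)}$.

\textbf{The reference is informative.} Except with probability $\eta/4$, we have $|Z_{e_0}|\leq z:=\sqrt{2\ln(8/\eta)}$. Then $|y-w_{e_0}|\leq Ls+z$ for all $y\in[0,Ls]$, so for every $\ell<L$,
\[
g_\ell(w_{e_0})\geq2s\,\varphi(Ls+z)\geq\sqrt{\frac2\pi}\,s\,e^{-L^2s^2-z^2}=\sqrt{\frac2\pi}\,\frac{\eta^2}{64}\,s\,e^{-L^2s^2}\geq\Delta .
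\]

\textbf{Number of comparisons.} The kernel needs at most $N|\cS|$ queries. By Lemma~\ref{lem:tail} and \eqref{eq:q}, $\Pb(|\cS|>2qN)\leq2e^{-qN/4}\leq\eta/4$.
\end{proof}

From now on, $\Delta=\frac s2e^{-L^2s^2/4}$ and $M=\binom N2$. Let $\beta(h)=2\Phi(sh/\sqrt2)-1$, which is the mean of $\sign(sh+Z-Z')$ for independent standard normal $Z,Z'$. For $-L\leq h\leq L-1$, the mean value theorem gives
\begin{equation}\label{eq:beta}
\beta(h+1)-\beta(h)\geq\sqrt2\,s\,\varphi\big(Ls/\sqrt2\big)=\frac2{\sqrt\pi}\,\Delta>\frac98\,\Delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:passive}]
The kernel \eqref{eq:passive} has the form \eqref{eq:general}, with $\cR$ the set of all $M$ pairs and $\zeta^e_{ijr}=\xi_{ir,e}\,\xi_{jr,e}$. For fixed $(e,i,j)$, no indicator $\xi$ occurs twice. The products are therefore independent Bernoulli$(q)$ variables with $q=p^2$, and the hypothesis on $p$ is \eqref{eq:q}.

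\textbf{The references are informative.} For fixed $\ell$, the variables $g_\ell(w_e)\in[0,2]$ are independent, and by \eqref{eq:beta},
\[
\Eb\,g_\ell(w_e)=\beta(\ell+1-\ell_e)-\beta(\ell-\ell_e)>\tfrac98\Delta .
\]
Apply Lemma~\ref{lem:tail} to the variables $g_\ell(w_e)/2$, with second moment bound $1$ and $t=\Delta/16$. It shows that the average of the $g_\ell(w_e)$ is below $\Delta$ with probability at most $2\exp(-M\Delta^2/2^{10})$. Since $q\leq1$ and $L\geq1$, condition \eqref{eq:q} gives $N\Delta^2\geq2^{14}\ln(N/\eta)$, and in particular $M\geq N$. The failure probability over all levels is thus at most $2L(\eta/N)^{16}\leq\eta/4$.

\textbf{Number of comparisons.} The bound \eqref{eq:count} applies because $pN^4\geq qN\geq24\ln(N/\eta)$.
\end{proof}

\subsection{Analysis of 4--AL}

\begin{proof}[Proof of Theorem~\ref{th:4al}]
The hypothesis gives $pm^2\Delta^2\geq256\ln(N^m/\eta)$. In particular, \eqref{eq:count} applies. For disjoint pure sets $I,J$, let $\ell_{IJ}$ be the common level of the pairs joining them.

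\textbf{Initial clusters.} Consider all pure sets $I,J,H,H'$ with sizes in $[m,2m]$ such that $I\neq J$, $H\neq H'$, and any two of the four are equal or disjoint. We claim that, except with probability $\eta/4$, all such choices satisfy
\begin{equation}\label{eq:four}
\big|\Wb(I,J\|H,H')-p\,\beta(\ell_{IJ}-\ell_{HH'})\big|<p\Delta/2 .
\end{equation}
If $\{I,J\}=\{H,H'\}$, both terms vanish by antisymmetry. Otherwise, the set $E$ of pairs joining $I$ to $J$ is disjoint from the set $F$ of pairs joining $H$ to $H'$. By antisymmetry again, we may assume $|E|\leq|F|$. Number both sets from $0$, and partition $E\times F$ into the cyclic diagonals
\[
\big\{(x,\ (x+d)\bmod|F|):0\leq x<|E|\big\},\qquad 0\leq d<|F| .
\]
The $|E|\geq m^2$ terms $\xi_{a,e}\,c(a,e)$ on one diagonal share no similarity and no indicator, so they are independent. Each has mean $p\beta(\ell_{IJ}-\ell_{HH'})$ and second moment $p$. By Lemma~\ref{lem:tail}, their average deviates from this mean by $p\Delta/2$ or more with probability at most $2\exp(-pm^2\Delta^2/16)\leq2(\eta/N^m)^{16}$. There are at most $N^{8m}$ choices of the four sets, each with at most $N^2$ diagonals, and $2N^{8m+2}(\eta/N^m)^{16}\leq\eta/4$. Averaging over the diagonals proves the claim.

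\textbf{Later clusters.} Assume that \eqref{eq:four} holds for all choices. It then covers the initial partition, however this was obtained. By \eqref{eq:beta}, distinct initial clusters $I,J,J'$ with $\ell_{IJ}>\ell_{IJ'}$ satisfy
\[
\Wb(I,J\|H,H')>\Wb(I,J'\|H,H')
\]
for all initial clusters $H\neq H'$. Take $G,G',G''$ as in Lemma~\ref{lem:link}, and any current clusters $G_u\neq G_v$. Average the last inequality over the initial clusters $I\subseteq G$, $J\subseteq G'$, $J'\subseteq G''$, $H\subseteq G_u$, $H'\subseteq G_v$, with weights proportional to the product of the five sizes. This gives $\Wb(G,G'\|G_u,G_v)>\Wb(G,G''\|G_u,G_v)$. Summing over $u\neq v$ yields $W(G,G')>W(G,G'')$, and Lemma~\ref{lem:link} applies.
\end{proof}

\subsection{Analysis of 4K--AL with fewer passive comparisons}

\begin{proof}[Proof of Corollary~\ref{cor:better}]
Let $\bar K$ be the kernel \eqref{eq:passive} with every comparison observed, and let $\varepsilon=2^{-L}\Delta^2/8$. The condition on $N_0$ is \eqref{eq:q} with $q=1$. Proposition~\ref{prop:kernel} and the proof of Theorem~\ref{th:passive} therefore show that, except with probability $\eta/2$,
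\[
\bar K_{ij}-\bar K_{ik}\geq\tfrac12MN_0\Delta^2=4\varepsilon MN\qquad\text{for all distinct $i,j,k$ with }\ell_{ij}>\ell_{ik}.
\]

Now condition on $w$, so that $K_{ij}$ has mean $p^2\bar K_{ij}$. Index the terms of $K_{ij}$ by $(r,e)$, discarding the zero terms with $e\in\{ir,jr\}$. Two distinct terms can share an indicator only if they have the form $(r,ur')$ and $(r',u'r)$, with $u,u'\in\{i,j\}$ and distinct $r,r'\notin\{i,j\}$. Put the terms $(r,ur')$ of this form with $r'<r$ in one class, and all remaining terms in a second. Each class then consists of at most $MN$ independent terms, with second moments at most $p^2$.

Since $M\geq N^2/4$, the condition on $p$ gives $\varepsilon^2p^2MN\geq64\ln(N/\eta)$. Applying Lemma~\ref{lem:tail} to both classes with $t=\varepsilon$, we obtain
\[
|K_{ij}-p^2\bar K_{ij}|<2\varepsilon p^2MN\qquad\text{for all }i\neq j,
\]
except with probability $2N^2(\eta/N)^{16}\leq\eta/4$. The two displays imply \eqref{eq:sep}, and hence recovery. Finally, \eqref{eq:count} applies because $pN^4\geq\varepsilon^2p^2MN$.
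\end{proof}

\end{document}
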